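# Measuring Quantum Rényi Entropy: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharya, Issa, Shende, and Wagner showed that, for integral $\alpha>1$, estimating the Rényi entropy $S_\alpha(\rho)$ of a $d$-dimensional state to within $\pm\varepsilon$ takes $\Theta(\max\{d^{1-1/\alpha}/\varepsilon^2,\ d^{2-2/\alpha}/\varepsilon^{2/\alpha}\})$ copies. Their argument runs through weak Schur sampling, Kerov's algebra, and estimates for Schur polynomials. We give a short, self-contained proof without representation theory. The upper bound reduces to the probability that two random cycles rearrange a random word in the same way. Both terms of the lower bound come from one Cauchy–Schwarz inequality, applied to depolarized pure states. The proof covers every $d\ge2$ and has explicit constants.

## 1 Introduction

A $d$-dimensional quantum state is a positive semidefinite $d\times d$ matrix $\rho$ of trace one. Its Rényi entropy of order $\alpha$ is
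$$S_\alpha(\rho)=\frac1{1-\alpha}\log\operatorname{tr}(\rho^\alpha),$$
with natural logarithms. It ranges from $0$ for a pure state to $\log d$ for the maximally mixed state $I/d$. The main theorem of [AISW17] determines how many copies of an unknown $\rho$ are needed to estimate it when $\alpha\ge2$ is an integer. This paper gives a simpler proof of that theorem.

### 1.1 Organization

Sections 1.2–1.4 describe the result, the method, and earlier work. Section 2 fixes the model, and Section 3 proves two routine facts. Section 4 proves the theorem.

### 1.2 Our Results

Let $C(S_\alpha,d,\varepsilon)$ be the number of copies needed to estimate $S_\alpha$ to within $\pm\varepsilon$ when arbitrary joint measurements are allowed. We reprove [AISW17, Theorem 1]:
$$C(S_\alpha,d,\varepsilon)=\Theta\left(\max\left\{\frac{d^{1-1/\alpha}}{\varepsilon^2},\ \frac{d^{2-2/\alpha}}{\varepsilon^{2/\alpha}}\right\}\right).$$
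No lemma of [AISW17] is assumed, and neither is the classical lower bound that it imports. The constant in our upper bound is $32\alpha^2$. The lower bound for the second term has an absolute constant, and it does not need the hypothesis $d>(3\alpha)^{2\alpha/(\alpha-1)}$ of the original argument. The results of [AISW17] on the empirical estimator for other orders are not treated here.

### 1.3 Our Techniques

For the upper bound, we measure the average of all $\alpha$-cycles acting on the copies. The second moment of the outcome is the probability that two random cycles turn an i.i.d. word into the same word. If the cycles overlap, this event forces each letter moved by only one of them to repeat a letter moved by both. Jensen's inequality charges the same factor for every such repetition, so no cycle types need to be compared.

For the lower bound, we mix $I/d$ with a pure state of weight $t$. The second moment that controls the detection of this pure state depends only on the overlap of two random unit vectors. It is at most $1/(1-nt^2)$ for $n<1/t^2$ copies, which gives the second term. Fixing the vector and changing $t$ gives the first term.

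| Step | In [AISW17] | Here |
|---|---|---|
| Measurement | Weak Schur sampling and its optimality | One Hermitian matrix |
| Variance | Products in Kerov's algebra, a cycle count, Muirhead's inequality | Repeated letters, Jensen's inequality |
| Second term of the converse | Schur expansion of $\chi^2$, content products, the branching rule, partition counts | Cauchy–Schwarz, one exponential moment |
| First term of the converse | Reduction to a theorem of [AOST17] | The same inequality and family of states |

*Table 1: Ingredients of the two proofs.*

### 1.4 Related Work

#### 1.4.1 Discrete Distributions

The classical sample complexity for integral order is $\Theta(d^{1-1/\alpha}/\varepsilon^2)$ [AOST17]. We borrow from that work the idea of perturbing one heavy probability. Sorting the terms of a variance by the overlap of two index sets goes back to Hoeffding [Hoe48].

#### 1.4.2 Estimating Power Sums of Mixed States

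Measuring $\operatorname{tr}(\rho^\alpha)$ with a cyclic shift appears in [EAO+02]. Our estimator is that of [AISW17], written as an observable instead of a character ratio. Our variance bound has the same form as theirs. The step in which we follow a cycle into the overlap is a shortened version of the observation in their Appendix A.

For $\alpha=2$, a direct variance computation is in [BOW19]. For general degree, the closest alternative is the theory of quantum $U$-statistics [GB10, DWC26]. Chen, Gao, and Wang [CGW26, Section 4] apply it to these cycle averages in order to estimate von Neumann entropy. Their route uses the quantum Hoeffding decomposition, computes the contracted kernels, and then bounds their norms. Our argument needs neither the decomposition nor the kernels.

#### 1.4.3 Lower Bounds for Joint Measurements

Lemma 4 is a form of the quantum Ingster–Suslina method of O'Donnell and Wadhwa [OW25], who used it to remove representation theory from the lower bound for mixedness testing. We include its short proof. The spectrum with one large eigenvalue is the hard instance of [AISW17]. Haar-random rank-one perturbations also appear in lower bounds for purity estimation with single-copy measurements [LW26]. What we add is the direct calculation that extracts both terms of the theorem from this method and this family.

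The recent account of all Rényi orders in [CW26] attributes both bounds for integral order to [AISW17]. We know of no other proof of the whole theorem.

## 2 Quantum Measurements and Property Estimation

An estimator measures $\rho^{\otimes n}$ and returns a number $\hat S$. The copy complexity $C(S_\alpha,d,\varepsilon)$ is the least $n$ for which some estimator satisfies
$$\Pr\big(|\hat S-S_\alpha(\rho)|<\varepsilon\big)>2/3\qquad\text{for every }\rho.$$

We use two basic properties of measurements.

- For any estimator and any event about its output, there is a matrix $0\preceq F\preceq I$, independent of $\rho$, such that the event has probability $\operatorname{tr}(F\rho^{\otimes n})$.
- A Hermitian matrix $T$ can be measured. The outcome $Y$ is an eigenvalue of $T$, and $\mathbb E[Y^k]=\operatorname{tr}(\rho^{\otimes n}T^k)$.

## 3 Preliminaries

Throughout, $\alpha\ge2$ and $d\ge2$ are integers, $\eta_1,\dots,\eta_d$ are the eigenvalues of $\rho$, and
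$$D=d^{1-1/\alpha},\qquad M_k=\operatorname{tr}(\rho^k)=\sum_i\eta_i^k.$$

**Lemma 1.** $M_\alpha\ge D^{-\alpha}$ and $M_{2\alpha-1}\le DM_\alpha^2$.

*Proof.* Convexity gives $M_\alpha\ge d^{1-\alpha}=D^{-\alpha}$. Hence
$$M_{2\alpha-1}\le(\max_i\eta_i)^{\alpha-1}M_\alpha\le M_\alpha^{2-1/\alpha}\le DM_\alpha^2.\qquad\square$$

**Lemma 2.** Let $v,v'$ be independent uniformly random unit vectors in $\mathbb C^d$, and let $Z=|\langle v,v'\rangle|^2$. For $0\le\lambda<1$,
$$\mathbb E\,e^{\lambda(d-1)Z}\le\frac1{1-\lambda}.$$

*Proof.* By unitary invariance, take $v'$ to be the first basis vector and $v$ to be a normalized complex Gaussian vector. Then $Z=G_1/(G_1+\dots+G_d)$ with independent standard exponentials $G_i$. For $0\le z<1$,
$$\Pr(Z>z)=\mathbb E\,e^{-\frac z{1-z}(G_2+\dots+G_d)}=(1-z)^{d-1}\le e^{-(d-1)z}.$$
So $(d-1)Z$ is stochastically dominated by $G_1$, and $\mathbb E\,e^{\lambda G_1}=1/(1-\lambda)$. $\square$

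## 4 Measuring $S_\alpha(\rho)$ for Integral $\alpha$

**Theorem 1.** For integers $\alpha,d\ge2$ and $0<\varepsilon\le\min\{1,\frac12\log d\}$,
$$C(S_\alpha,d,\varepsilon)=\Theta\left(\max\left\{\frac D{\varepsilon^2},\ \frac{D^2}{\varepsilon^{2/\alpha}}\right\}\right),$$
with constants depending on $\alpha$ alone.

Put $K=2(\alpha-1)(2^\alpha+1)$. We prove three explicit bounds:
$$C(S_\alpha,d,\varepsilon)\le\left\lceil32\alpha^2\max\left\{\frac D{\varepsilon^2},\frac{D^2}{\varepsilon^{2/\alpha}}\right\}\right\rceil\qquad\text{if }\varepsilon\le1,\tag{1}$$
$$C(S_\alpha,d,\varepsilon)\ge\frac{e^{-4\varepsilon}}{64}\cdot\frac{D^2}{\varepsilon^{2/\alpha}}\qquad\text{if }\varepsilon\le\tfrac12\log d,\tag{2}$$
$$C(S_\alpha,d,\varepsilon)\ge\frac1{16K^2}\cdot\frac D{\varepsilon^2}\qquad\text{if }\varepsilon\le1/K.\tag{3}$$
They imply the theorem, because for $\varepsilon>1/K$ we have $D/\varepsilon^2\le K^2D^2/\varepsilon^{2/\alpha}$, so that (2) covers both terms.

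**Remark 1.** The range of $\varepsilon$ makes explicit the convention of [AISW17, Section 3.2] that $\varepsilon$ stays bounded. By (1), (2), and monotonicity in $\varepsilon$, the cutoff $1$ can be replaced by any other constant. For $\varepsilon>\frac12\log d$, the fixed answer $\frac12\log d$ is always correct and no copies are needed.

### 4.1 Achievability

A permutation $\pi$ of $\{1,\dots,n\}$ acts on the copies by
$$P_\pi(w_1\otimes\dots\otimes w_n)=w_{\pi(1)}\otimes\dots\otimes w_{\pi(n)}.$$
An *$\alpha$-cycle* permutes $\alpha$ points cyclically and fixes the rest. For $n\ge\alpha$, let $T$ be the average of $P_\pi$ over all $\alpha$-cycles. It is Hermitian because $P_\pi^\dagger=P_{\pi^{-1}}$.

> **Algorithm 1.** Measure $T$ on $\rho^{\otimes n}$ to obtain $Y$. Return $\frac1{1-\alpha}\log Y$ if $Y>0$, and $0$ otherwise.

**Lemma 3.** $\mathbb E[Y]=M_\alpha$, and
$$\operatorname{Var}(Y)\le2\max\left\{\frac{\alpha^2}nM_{2\alpha-1},\ \Big(\frac{\alpha^2}n\Big)^\alpha\right\}.$$

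#### 4.1.1 Proof of (1) using Lemma 3

Let $n$ be the right side of (1). By Lemmas 1 and 3,
$$\frac{\operatorname{Var}(Y)}{M_\alpha^2}\le2\max\left\{\frac{\alpha^2D}n,\ \Big(\frac{\alpha^2D^2}n\Big)^\alpha\right\}\le\frac{\varepsilon^2}{16}.$$
By Chebyshev's inequality, $|Y/M_\alpha-1|<\varepsilon/2\le1/2$ with probability at least $3/4$. In that case $|\log(Y/M_\alpha)|<\varepsilon$, so the algorithm errs by less than $\varepsilon$. $\square$

#### 4.1.2 Proof of Lemma 3

Let $X=(X_1,\dots,X_n)$ have independent letters with distribution $\eta$, and write $X\circ\pi=(X_{\pi(1)},\dots,X_{\pi(n)})$. Taking the trace in a product eigenbasis of $\rho^{\otimes n}$ gives, for any permutations $\pi,\tau$,
$$\operatorname{tr}(\rho^{\otimes n}P_\pi^\dagger P_\tau)=\Pr(X\circ\pi=X\circ\tau).\tag{4}$$
The word $X$ is constant on a given set of $k$ positions with probability $M_k$. Taking $\pi$ to be the identity and $\tau$ an $\alpha$-cycle therefore gives $\mathbb E[Y]=M_\alpha$.

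Since $T^2=T^\dagger T$, the second moment $\mathbb E[Y^2]$ is the average of (4) over independent uniform $\alpha$-cycles $\pi,\tau$. Fix such a pair, and let $A,B$ be the sets of points they move. If $A$ and $B$ are disjoint, the event in (4) says that $X$ is constant on each of them. Its probability is $M_\alpha^2$.

Now suppose $|A\cap B|=j\ge1$. Attach each $i\in A\setminus B$ to the first point of $A\cap B$ reached from $i$ by iterating $\pi$. Attach each $i\in B\setminus A$ in the same way using $\tau$. The event in (4) gives $X_{\pi(i)}=X_i$ on $A\setminus B$ and $X_{\tau(i)}=X_i$ on $B\setminus A$. It thus forces each attached point to carry the letter of the point it is attached to.

Let $a_s$ be the number of points attached to $s\in A\cap B$, so that $\sum_sa_s=2(\alpha-j)$. Put $r=M_{2\alpha-1}^{1/(2\alpha-2)}$. For $0\le a\le2\alpha-2$, Jensen's inequality gives
$$M_{1+a}=\mathbb E\big[\eta_{X_1}^a\big]\le\mathbb E\big[\eta_{X_1}^{2\alpha-2}\big]^{a/(2\alpha-2)}=r^a.$$
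Different points $s$ involve disjoint sets of positions, so
$$\Pr(X\circ\pi=X\circ\tau)\le\prod_{s\in A\cap B}M_{1+a_s}\le r^{2(\alpha-j)}.$$

A union bound over the $j$-subsets of $A$ gives $\Pr(|A\cap B|=j)\le\binom\alpha j(\alpha/n)^j\le(\alpha^2/n)^j/j!$. The disjoint pairs contribute at most $M_\alpha^2=\mathbb E[Y]^2$ to the second moment. Hence
$$\operatorname{Var}(Y)\le\sum_{j=1}^\alpha\frac1{j!}\Big(\frac{\alpha^2}n\Big)^jr^{2(\alpha-j)}.$$
The sequence $(\alpha^2/n)^jr^{2(\alpha-j)}$ is geometric, so it is largest at $j=1$ or $j=\alpha$. Since $\sum_{j\ge1}1/j!<2$, the lemma follows. $\square$

### 4.2 Converse

Let $n=C(S_\alpha,d,\varepsilon)$, and fix an estimator $\hat S$ that achieves it.

**Lemma 4** (cf. [OW25]). Let $\sigma$ be an invertible state. Let $\Delta$ be a random matrix such that $\sigma+\Delta$ is always a state with $|S_\alpha(\sigma+\Delta)-S_\alpha(\sigma)|\ge2\varepsilon$. If $\Delta'$ is an independent copy of $\Delta$, then
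$$\mathbb E\Big[\big(1+\operatorname{tr}(\sigma^{-1}\Delta\Delta')\big)^n\Big]\ge\frac43.$$

*Proof.* Put $\sigma_n=\sigma^{\otimes n}$ and $\omega=\mathbb E[(\sigma+\Delta)^{\otimes n}]$. Let $F$ represent the event $|\hat S-S_\alpha(\sigma)|\ge\varepsilon$. Then $\operatorname{tr}(F\sigma_n)\le1/3$ and $\operatorname{tr}(F\omega)\ge2/3$. By Cauchy–Schwarz and $F^2\preceq F$,
$$\frac49\le\Big(\operatorname{tr}\big(\sigma_n^{1/2}F\cdot\omega\sigma_n^{-1/2}\big)\Big)^2\le\operatorname{tr}(F^2\sigma_n)\operatorname{tr}(\sigma_n^{-1}\omega^2)\le\frac13\operatorname{tr}(\sigma_n^{-1}\omega^2).$$
The last trace is the expectation of $\big(\operatorname{tr}(\sigma^{-1}(\sigma+\Delta)(\sigma+\Delta'))\big)^n$. Since $\operatorname{tr}\Delta=\operatorname{tr}\Delta'=0$, the inner trace equals $1+\operatorname{tr}(\sigma^{-1}\Delta\Delta')$. $\square$

For a unit vector $v$ and $0\le t\le1$, let
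$$H_v=vv^\dagger-I/d,\qquad\rho_{t,v}=I/d+tH_v.$$
This state has eigenvalue $t+(1-t)/d$ on $v$ and eigenvalue $(1-t)/d$ on $v^\perp$. Set $g(t)=D^\alpha\operatorname{tr}(\rho_{t,v}^\alpha)-1$, so that
$$S_\alpha(\rho_{t,v})=\log d-\frac{\log(1+g(t))}{\alpha-1}.\tag{5}$$

**Lemma 5.** The function $g$ is convex, $g(0)=0$, and $g(t)\ge(Dt/2)^\alpha$.

*Proof.* The eigenvalues are affine in $t$ and equal $1/d$ at $t=0$, which gives the first two claims. On $[0,1]$, the function $x^\alpha$ lies above its tangent at $1/d$. The top eigenvalue is $1/d+s$ with $s=t(1-1/d)\ge t/2$, and there the excess over the tangent is at least $s^\alpha$, by the binomial theorem. When we sum over the eigenvalues, the linear terms cancel and leave $\operatorname{tr}(\rho_{t,v}^\alpha)\ge D^{-\alpha}+(t/2)^\alpha$. $\square$

#### 4.2.1 Proof of (2)

As $t$ goes from $0$ to $1$, the entropy (5) moves continuously from $\log d$ to $0$. Choose $t\in(0,1]$ at which it equals $\log d-2\varepsilon$. By Lemma 5,
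$$(Dt/2)^\alpha\le g(t)=e^{2(\alpha-1)\varepsilon}-1\le2\alpha\varepsilon\,e^{2\alpha\varepsilon}\le\varepsilon\,(2e^{2\varepsilon})^\alpha.$$
Thus $t\le4e^{2\varepsilon}\varepsilon^{1/\alpha}/D$, and (2) will follow from $nt^2\ge1/4$.

Apply Lemma 4 with $\sigma=I/d$ and $\Delta=tH_v$, where $v$ is uniformly random. With $Z=|\langle v,v'\rangle|^2\in[0,1]$,
$$0\le1+\operatorname{tr}(\sigma^{-1}\Delta\Delta')=1+t^2(dZ-1)\le e^{t^2(d-1)Z}.$$
If $nt^2\ge1$ we are done. Otherwise Lemmas 4 and 2 give
$$\frac43\le\mathbb E\,e^{nt^2(d-1)Z}\le\frac1{1-nt^2},$$
so again $nt^2\ge1/4$. $\square$

#### 4.2.2 Proof of (3)

Fix $v$, and let $t=1/D\le1/\sqrt2<3/4$ and $\theta=K\varepsilon\le1$. Take $\sigma=\rho_{t,v}$ and the deterministic perturbation $\Delta=-\theta tH_v$, so that $\sigma+\Delta=\rho_{(1-\theta)t,v}$.

Lemma 5 gives $g((1-\theta)t)\le(1-\theta)g(t)$ and $g(t)\ge2^{-\alpha}$. Therefore
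$$\frac{1+g((1-\theta)t)}{1+g(t)}\le1-\frac{\theta\,g(t)}{1+g(t)}\le1-\frac\theta{2^\alpha+1}\le e^{-2(\alpha-1)\varepsilon}.$$
By (5), the two entropies differ by at least $2\varepsilon$. Moreover,
$$\operatorname{tr}(\sigma^{-1}H_v^2)=\frac{(1-1/d)^2}{t+(1-t)/d}+\frac{1-1/d}{1-t}\le\frac1t+\frac1{1-t}\le\frac4t,$$
so $\operatorname{tr}(\sigma^{-1}\Delta^2)\le4\theta^2t=4K^2\varepsilon^2/D$. Lemma 4 now gives $4/3\le\exp(4nK^2\varepsilon^2/D)$. Since $\log(4/3)>1/4$, we obtain (3). This completes the proof of Theorem 1. $\square$
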